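# Unknown User Tolerance in Contextual Bandits: The Triangle Inequality Decides

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits in which the user supplies the correct action only after rejecting the learner's suggestion. Agarwal, Gentile and Marinov (2023) obtained $\sqrt T$ rates when the user tolerates only small errors and the learner knows this tolerance. They left adaptation to an unknown tolerance open. We show that the answer depends on one property of the surrogate loss. Under the triangle inequality, the tolerance need not be known. For every other symmetric loss, a learner with $\tilde O(\sqrt T)$ reward regret on all users has $\tilde\Omega(T^{3/4})$ constraint violation on a user who corrects every mistake. More generally, we determine the trade-off between regret and violation for every symmetric loss and every tolerance, up to logarithmic factors and an additive square-root term.

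## 1 Introduction

Take a keyboard that proposes the next word. A user who dislikes the proposal types a different word, and so provides a label. A user who accepts provides something weaker: the proposal was either right, or too close to be worth correcting. How close is close enough varies between users. The keyboard can find out what was wanted by withholding its proposal, but it then earns nothing on that round.

Agarwal, Gentile and Marinov (2023), henceforth AGM, model this as contextual bandits with user-triggered supervision (CBUS). The learner maximizes reward while keeping a surrogate loss $\Delta$ within $\epsilon$ of the best in a policy class. AGM show that $T^{2/3}$ is the worst-case rate. They obtain faster rates when $\Delta$ is a metric and accepted suggestions lie within a *known* distance $\nu$ of the user's choice. They leave open both adaptation to $\nu$ and robustness to users who sometimes exceed it. To our knowledge, neither question has been answered, and there is no lower bound in terms of $\nu$. Appendix A discusses other related work.

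**Our Contributions.**

1. *A dichotomy.* A learner can have $\tilde O(\sqrt T)$ reward regret on all users and $\tilde O(\sqrt T)$ violation on users who correct every mistake if and only if $\Delta$ satisfies the triangle inequality.
2. *The frontier for every loss.* Suppose that reward regret must be at most $R$ on all users of tolerance at most $\bar\nu$. With $N$ policies, the optimal violation on users of tolerance $\nu\le\bar\nu$ is
$$\omega(\nu)\,T\sqrt{\frac{\ln N}{R}}+\kappa(\bar\nu)\,\frac{T}{\sqrt R},$$
up to logarithms in $T$ and an additive $\sqrt{T\ln N}$. Here $\omega$ and $\kappa$ are explicit moduli of the loss. For metrics, $\omega(\nu)\le\nu$ and $\kappa=0$. One algorithm attains this bound for all $\nu$ at once.
3. *Robustness.* The same algorithm handles users who occasionally accept large errors, with optimal dependence on how often they do so.
4. *A sharp constant.* Without a revealing action, the leading term $4\nu T$ in AGM's violation bound can be lowered to $2\nu T$, even when $\nu$ is unknown. The constant $2$ is optimal.

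## 2 Problem Setting and Lower Bounds

### 2.1 The CBUS problem setting

There are $K\ge2$ actions and a class $\Pi$ of at most $N$ policies, where $N\ge 2$. Rounds are i.i.d. Each consists of a context $x$, the user's own choice $y\in[K]$, and, for every action $a$, a rejection bit $\xi(a)$ and a reward $r(a)\in[0,1]$. Rejected actions have reward $0$.

On round $t$ the learner chooses a distribution $Q_t$ over $\Pi$, draws $\pi_t\sim Q_t$, and sees $x_t$. It then has two options.

- It can play $a_t=\pi_t(x_t)$. It sees $\xi_t(a_t)$ and the reward, and also sees $y_t$ if $\xi_t(a_t)=1$.
- It can *audit* by playing the revealing action. It earns $0$ and sees $y_t$.

The loss $\Delta(a,b;x)\in[0,1]$ is known, symmetric in $a,b$, and zero when $a=b$. We usually omit $x$. Put
$$J(\pi)=\mathbb E\,r(\pi(x)),\qquad L(\pi)=\mathbb E\,\Delta(\pi(x),y),\qquad L^*=\min_{\pi\in\Pi} L(\pi).$$
Functions of a policy extend to distributions by averaging. Given $\epsilon\in[0,1]$, let $\pi^*$ maximize $J$ subject to $L\le L^*+\epsilon$. Writing $r_t$ for the reward earned, define
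$$\mathrm{Reg}=TJ(\pi^*)-\mathbb E\sum_{t=1}^T r_t,\qquad \mathrm{Vio}=\mathbb E\sum_{t=1}^T\big(L(Q_t)-L^*-\epsilon\big).$$
AGM's constraint regret is at most $\epsilon T+\mathrm{Vio}$, with equality when $L(\pi^*)=L^*$. Equality holds on the instances that witness our lower bounds, so those bounds also apply to AGM's criterion. The notations $\tilde O$ and $\tilde\Omega$ hide only powers of $\ln T$.

**Definition 1 (Tolerance).** An instance belongs to $\mathcal U_\nu$ if, almost surely, every action $a$ with $\xi(a)=0$ has $\Delta(a,y)\le\nu$. The user is *exact* if $y$ is always accepted and every other action is always rejected. The user *errs* on a round if some action other than $y$ would be accepted.

Membership in $\mathcal U_\nu$ is AGM's Assumption 3. The class $\mathcal U_1$ contains all instances.

**Definition 2 (Moduli of the loss).** Let $\rho(a,a')=\max_b|\Delta(a,b)-\Delta(a',b)|$. Taking suprema over contexts and over pairs with $\Delta(a,a')\le\nu$, set
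$$\omega(\nu)=\sup\rho(a,a'),\qquad \kappa(\nu)=\sup\big(\rho(a,a')-\Delta(a,a')\big).$$

The function $\rho$ is a pseudometric with $\Delta\le\rho\le1$. We have $\kappa(1)=0$ exactly when $\Delta$ satisfies the triangle inequality. In that case $\rho=\Delta$ and $\omega(\nu)\le \nu$.

**Example 1.** On the actions $\{0,\frac12,1\}$, absolute error has $\kappa(1)=0$ and squared error has $\kappa(1)=\frac12$. Likewise, the angle between word embeddings is a metric, while cosine dissimilarity in general is not. The two losses in each pair rank suggestions identically, yet they lie on opposite sides of the dichotomy.

### 2.2 Lower bounds for every loss

In this subsection, $\Delta$ is any loss that does not depend on the context, and $1\le R\le T/128$.

**Theorem 1 (Price of unknown tolerance).** *Suppose $\kappa=\kappa(\bar\nu)>0$. There is a class of two policies for which the following holds for every learner with $\mathrm{Reg}\le R$ on $\mathcal U_{\bar\nu}$.*

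*(a) If $\epsilon\le\kappa/(1280\sqrt R)$, then on some instance with an exact user,*
$$\mathrm{Vio}\ge\frac{\kappa T}{1280\sqrt R}.$$

*(b) If $\epsilon\le\kappa/8$, then on some instance with an exact user, with probability at least $1/2$,*
$$\sum_{t=1}^T\big(L(\pi_t)-L^*-\epsilon\big)\ge\kappa\Big(\frac{T}{320\sqrt R}-8R\Big).$$

The user in the conclusion hides nothing. The learner suffers because it cannot rule out a tolerant user who produces the same feedback, and for whom an apparently infeasible policy is optimal.

**Theorem 2 (Price of the true tolerance).** *Suppose $\omega=\omega(\nu)>0$, and let $d=\max\{1,\ln\frac{N-1}{T}\}$.*

*(a) Let $0<\delta\le\frac1{40}\min\{1,\sqrt{d/R}\}$ and $\epsilon\le\omega\delta/32$. For some class of $N$ policies, every learner with $\mathrm{Reg}\le R$ on $\mathcal U_\nu$ has $\mathrm{Vio}\ge\omega\delta T/32$ on some instance in $\mathcal U_\nu$. The user in that instance errs with probability at most $\delta$.*

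*(b) Let $\epsilon\le\omega/(1280\sqrt R)$. For some class of two policies, every learner with $\mathrm{Reg}\le R$ on exact users has $\mathrm{Vio}\ge\omega T/(1280\sqrt R)$ on some instance in $\mathcal U_\nu$.*

Both theorems are proved in Appendix B.

## 3 An Optimal Algorithm

Suppose $a$ is accepted and we record $y=a$. This credits $a$ with an advantage of $\Delta(a,b)$ over each rival $b$. Under the triangle inequality, no value of $y$ gives $a$ a larger advantage. The recorded data therefore never make the played policy look less feasible than it is, whatever the user's tolerance.

Our algorithm extends this one-sided comparison to policies that were not played. It uses a separate stream of audits to correct for failures of the triangle inequality.

### 3.1 The Audit, Rank, Certify algorithm

The inputs are an integer $1\le n\le T/2$ and a bound $\bar\nu$, where $\bar\nu=1$ is allowed. Assume $\ln N\le T$, and set
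$$\Lambda=\ln(T+1),\qquad \gamma=\min\Big\{1,\sqrt{2\ln(NT)/n}\Big\},\qquad \Theta=\{0\}\cup\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}.$$

**A decomposition.** For a candidate action $c$, a reference $a$ and a rival $b$, define
$$\begin{aligned}
H(c,a,b)&=\Delta(c,y)-\Delta(a,y)+\rho(c,a)+\big(\Delta(a,y)+\Delta(a,b)-\Delta(b,y)\big)_+,\\
k(a,b)&=\big(\Delta(b,y)-\Delta(a,b)-\Delta(a,y)\big)_+ .
\end{aligned}$$
Then
$$\Delta(c,y)-\Delta(b,y)=H(c,a,b)-\rho(c,a)-\Delta(a,b)-k(a,b).\tag{1}$$
The term $H$ is nonnegative, so missing part of it only makes $c$ look better. The term $k$ has the opposite effect, but it does not involve $c$.

Whenever policies $\pi,\pi',\pi''$ appear below, $c,a,b$ denote their respective actions in the context at hand.

**Small errors.** The first $n$ rounds are audits. Let $\widehat{\mathbb E}$ denote the average over them, and let $\mathrm{clip}_\theta$ be projection onto $[-\theta,\theta]$. For $\theta\in\Theta$, compute
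$$\begin{aligned}
A^\theta(\pi,\pi',\pi'')&=\widehat{\mathbb E}\min\{H(c,a,b),4\theta\}-4\theta\gamma,\\
B^\theta(\pi',\pi'')&=\widehat{\mathbb E}\,\mathrm{clip}_\theta\big(\Delta(b,y)-\Delta(b,a)\big).
\end{aligned}$$

**Large errors.** On each later round, audit when an independent coin $Z_t$ with mean $\beta=n/T$ equals $1$. The proposal $a_t=\pi_t(x_t)$ is drawn in either case. Let $p_t$ be its law given $x_t$, and put
$$\chi_t=\frac{(1-Z_t)\,\xi_t(a_t)}{1-\beta},\qquad F_t(c)=\sum_{a:\,\rho(a,y_t)\ge\rho(c,y_t)}p_t(a),$$
$$W_t(c)=\chi_t\,\frac{\mathbb 1\{\rho(a_t,y_t)\ge\rho(c,y_t)\}}{F_t(c)+1/T}.$$
Thus we learn about $c$ from rejected proposals that were at least as far from $y_t$ as $c$ is. Let $c\vee a$ be whichever of $c,a$ is farther from $y_t$ in $\rho$, with ties broken arbitrarily.

For each $\theta$, the algorithm keeps a distribution $q_t^\theta$ over rival policies. With $\pi'\sim Q_t$ and $\pi''\sim q_t^\theta$ averaged out, define
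$$\begin{aligned}
g_t^\theta(\pi)&=\mathbb E_{\pi',\pi''}\Big[A^\theta(\pi,\pi',\pi'')+W_t(c\vee a)\big(H(c,a,b)-4\theta\big)_+-\rho(c,a)-\Delta(a,b)\Big]-\epsilon,\\
\hat k_t^\theta&=\mathbb E_{\pi''}\big[k(a_t,b)\big]\Big(\frac{Z_t}{\beta}\mathbb 1\{\Delta(a_t,y_t)\le\bar\nu\}+\chi_t\mathbb 1\{\Delta(a_t,y_t)>\bar\nu\}\Big),\\
v_t^\theta&=g_t^\theta(Q_t)-\hat k_t^\theta .
\end{aligned}$$
The scalar $v_t^\theta$ is the evidence, at scale $\theta$, that $Q_t$ is infeasible. Finally, with $e=\Delta(b,y_t)-\Delta(b,a_t)$, define
$$\begin{aligned}
m_t^\theta(\pi'')&=\Delta(b,a_t)+B^\theta(\pi_t,\pi'')+\chi_t\big(e-\mathrm{clip}_\theta(e)\big),\\
\hat\ell_t(\pi)&=\frac{1-Z_t}{1-\beta}\cdot\frac{\mathbb 1\{\pi(x_t)=a_t\}(1-r_t)}{p_t(a_t)}.
\end{aligned}$$
Every term involving $y_t$ is multiplied by $Z_t$ or $\chi_t$, so all these quantities are observable.

The remaining parameters are
$$\sigma=29\Lambda+2\kappa(\bar\nu)\sqrt{T/n},\qquad D=3\Lambda\sigma\sqrt T+54\Lambda\sqrt{T\ln N},$$
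$$G=4\sqrt{KT\ln N},\qquad \lambda_j=2^jG/D,\qquad U_j=2\sqrt K+27\lambda_j\Lambda,\qquad \eta=\sqrt{\ln N/T}.$$
Hedge means exponential weights started from the uniform distribution.

> **Algorithm 1: Audit, Rank, Certify (ARC)**
>
> 1. For $t\le n$, audit. Choose $Q_t$ by Hedge with rate $\eta$ on the losses $\Delta(\pi(x_t),y_t)$. Then compute $A^\theta$ and $B^\theta$.
> 2. For $t>n$ and each $\theta$, choose $q^\theta_t$ by Hedge with rate $\eta/4$ on the losses $m_t^\theta$.
> 3. Divide the rounds $t>n$ into epochs $j=0,1,\dots$. In epoch $j$, run two fresh copies of Hedge:
>    - $w_t$ over $\Theta\cup\{\mathrm{off}\}$, with rate $1/(\sigma\sqrt T)$, loss $-v_t^\theta$ for $\theta$ and loss $0$ for off;
>    - $Q_t$ over $\Pi$, with rate $\eta/U_j$ and losses $\ell_t(\pi)=\hat\ell_t(\pi)+\lambda_j\sum_{\theta\in\Theta} w_t(\theta)g_t^\theta(\pi)$.
> 4. End an epoch as soon as the sum of $v_t=\sum_{\theta\in\Theta} w_t(\theta)v_t^\theta$ over its rounds reaches $12D$.

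### 3.2 Regret guarantee

Let $\tau=\max\{\rho(a,y):\xi(a)=0\}$ be the largest error the user would overlook on a round, with $\max\emptyset=0$. Put $\varphi(\theta)=\mathbb E(\tau-\theta)_+$.

**Theorem 3.** *For every loss, every $\epsilon\in[0,1]$ and every instance in $\mathcal U_{\bar\nu}$, ARC satisfies*
$$\mathrm{Reg}\le2n+12\sqrt{KT\ln N}+1,$$
$$\mathrm{Vio}\le T\min_{\theta\in[0,1]}\big\{24\,\theta\gamma+6\,\varphi(\theta)\big\}+O\Big(\Lambda^2\,\frac{\kappa(\bar\nu)T}{\sqrt n}+\Lambda^3\sqrt{T\ln N}\Big).$$

The proof is in Appendix C. To state the frontier, let $V^*$ be the supremum, over $\epsilon$ and classes of at most $N$ policies, of
$$\inf_{\text{learners with }\mathrm{Reg}\le R\text{ on }\mathcal U_{\bar\nu}}\ \ \sup_{\mathcal U_\nu}\ \mathrm{Vio}.$$

**Corollary 1 (Frontier).** *Let $\Delta$ be independent of the context, let $\nu\le\bar\nu$, and let $26\sqrt{KT\ln N}\le R\le T/128$. Then*
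$$\tilde\Omega(\Phi)\le V^*\le\tilde O\big(\Phi+\sqrt{T\ln N}\big),\qquad \Phi=\omega(\nu)T\sqrt{\frac{\ln N}{R}}+\kappa(\bar\nu)\frac T{\sqrt R}.$$
*The upper bound is attained without knowledge of $\nu$.*

*Proof.* Run ARC with $n=\lfloor R/4\rfloor$. On $\mathcal U_\nu$ we have $\tau\le\omega(\nu)$, so take $\theta=\omega(\nu)$. For the lower bound, apply Theorems 1(a) and 2(a). Exact users belong to $\mathcal U_\nu$, and $\mathcal U_\nu\subseteq\mathcal U_{\bar\nu}$. Also $d\le R$ and $\ln N\le d(1+\ln 2T)$. ∎

**Corollary 2 (Dichotomy).** *Fix $K$, $N$ and a context-independent loss. Consider the requirement that, for every policy class and every $\epsilon$, some learner has $\mathrm{Reg}=\tilde O(\sqrt T)$ on all users and $\mathrm{Vio}=\tilde O(\sqrt T)$ on exact users. It can be met if and only if the triangle inequality holds. Otherwise the first guarantee forces worst-case violation $\tilde\Omega(T^{3/4})$ on exact users.*

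*Proof.* If $\kappa(1)=0$, apply Theorem 3 with $\bar\nu=n=1$ and $\theta=0$. Exact users have $\tau=0$. If $\kappa(1)>0$, apply Theorem 1(a). ∎

**Metric losses.** Fix $K,N$, and let $\nu$ be a value taken by the metric. Balancing the two criteria gives $\tilde O(\sqrt T+(\nu T)^{2/3})$, and Theorem 2 shows that the second term is necessary. So AGM's threshold $\nu\approx T^{-1/4}$ for square-root rates is sharp. Above it, their Theorem 4 uses about $\nu T^{3/4}$ audits and states violation $\tilde O(\sqrt\nu\,T^{5/8})$, which is one point on the frontier.

**What cannot adapt.** For a metric, ARC is optimal at each budget $R$ without knowing $\nu$. The budget itself cannot be tuned to the user. By Theorem 2(b), a learner with reward regret $\tilde O(\sqrt T)$ on exact users has violation $\tilde\Omega(\nu T^{3/4})$ on $\mathcal U_\nu$. This exceeds $(\nu T)^{2/3}$ polynomially once $\nu$ is polynomially larger than $T^{-1/4}$.

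**Occasional lapses.** If a user in $\mathcal U_\nu$ errs with probability at most $\delta$, the first term in the violation bound is at most $\omega(\nu)T\min\{6\delta,24\gamma\}$. This matches Theorem 2(a). If instead the tolerance $\nu$ is exceeded on a $\delta$ fraction of rounds, run ARC with $\bar\nu=1$. Since $\varphi(\omega(\nu))\le\delta$, these lapses add at most $6\delta T$.

## 4 The Optimal Constant without a Revealing Action

For metric losses, AGM's Theorem 3 uses no audits. Given $\nu$, it bounds the violation by $4\nu T$ plus a square-root term. A variant of ARC halves the constant and does not need $\nu$.

**Theorem 4.** *Suppose $\Delta$ satisfies the triangle inequality in every context and $\ln N\le T$. There is a learner that never audits and, on every instance, satisfies*
$$\mathrm{Reg}\le12\sqrt{KT\ln N},\qquad \mathrm{Vio}\le2T\,\mathbb E\tau+O\big(\Lambda^3\sqrt{T\ln N}\big).$$
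*On $\mathcal U_\nu$ the leading term is at most $2\nu T$.*

**Theorem 5.** *Let $0<\nu\le1$ and $0\le\epsilon\le\frac12$. There is a problem with two actions, two contexts and a metric loss in which every learner that never audits and has $\mathrm{Reg}\le R$ on $\mathcal U_\nu$ suffers, on some instance in $\mathcal U_\nu$,*
$$\mathrm{Vio}\ge\frac{1-\epsilon}{1+\nu}\,2\nu T-4R.$$

Letting $\nu$ and $\epsilon$ be small shows that no constant below $2$ is possible with sublinear regret. The proofs are in Appendix D.

## 5 Discussion

The triangle inequality appears in AGM as a mild condition used to bound a bias. It also fixes the sign of that bias, and this is exactly what permits learning at an unknown tolerance. When it fails, the additional cost is governed by the size of the failure, and that term does not grow with the number of policies.

Some questions remain. Our frontier is a worst case over $\epsilon$. The hard values of $\epsilon$ are small, and for constant $\epsilon$ the obstruction in Theorem 1 is proved only with constant probability, not in expectation. ARC enumerates the policy class and is not oracle-efficient. It also makes no use of similarity between reward and loss, which AGM exploit to improve the dependence on $K$.

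## A Related work

The closest work is AGM. We take from it the model, the use of a two-point test to trade reward against fidelity, and the idea of spending audits on the small errors that a user hides.

Costly observations lead to $T^{2/3}$ rates in Seldin et al. (2014), and costly bias correction does so in Gaucher et al. (2022). Aggarwal (2026) proves a regret–violation trade-off for noisy constraint values. Comparing one null instance with many alternatives to gain a factor in $\ln N$ follows the approach of Marinov and Zimmert (2021).

Our dichotomy has a statistical analogue. Confidence intervals generally cannot adapt to an unknown bias (Cai and Low, 2004), while one-sided statements can remain possible (Donoho, 1988).

The weights $W_t$ adapt importance weighting for feedback graphs (Alon et al., 2017), particularly ordered feedback (Cesa-Bianchi et al., 2017), with the implicit exploration of Kocák et al. (2014). Here the order depends on the hidden label, and some observations are censored at an unknown level. The estimator $\hat\ell_t$ is that of Exp4 (Auer et al., 2002).

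Geometrically growing multipliers are used to avoid Slater's condition by Sinha and Vaze (2024), Sarkar and Sinha (2026), and Yu et al. (2026). Our epochs use the same principle, and we claim no novelty for it. In those works the constraint feedback is not censored by a user.

## B Proofs from Section 2

### B.1 The construction

Fix actions $a,a',b$ such that
$$h=\Delta(a,a')+\Delta(a,b)-\Delta(a',b)\neq0 .$$
This forces $a'\ne a$ and $b\neq a$.

**Environment.** The context $(s,z)$ is uniform on $\{0,1\}\times\{\pm1\}^m$. Policy $\pi^0$ plays $a$ if $s=1$ and $b$ if $s=0$. For $i\in[m]$, policy $\pi^i$ agrees with $\pi^0$ when $z_i=-1$, and plays the other of $a,b$ when $z_i=1$. The reward is $1$ if $s=1$ and $a$ is played and accepted. It is $0$ otherwise.

**The user.** The label $y$ lies in $\{a,a'\}$, with
$$\mathbb P(y=a'\mid s=1,z)=\tfrac12+u(z),\qquad \mathbb P(y=a'\mid s=0,z)=\tfrac12-\frac{4\epsilon'}{h}.$$
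Here $0\le\epsilon'\le\min\{\epsilon,|h|/8\}$ is an offset. The user accepts $y$ and rejects everything else, with one exception. Given $s=1$ and $z$, with probability $l(z)$ the label is $a'$ and $a$ is also accepted.

The quantity $\Delta(a,y)-\Delta(b,y)$ increases by $h$ when $y$ changes from $a$ to $a'$. Hence
$$L(\pi^0)-L(\pi^i)=\epsilon'+\frac h2\,\mathbb E\big[\mathbb 1\{z_i=1\}u(z)\big].\tag{2}$$

For $0<\delta\le1/40$, we use three families. Each has a null $\mathbb P_0$ and alternatives $\mathbb P_1,\dots,\mathbb P_m$.

| Family | Sign of $h$ | $m$ | $(u,l)$ under $\mathbb P_0$ | $(u,l)$ under $\mathbb P_i$ |
|---|---|---|---|---|
| I | $h<0$ | $1$ | $(0,\delta)$ | $(-\delta,0)$ |
| II | $h>0$ | $1$ | $(0,0)$ | $(\delta,\delta)$ |
| III | $h>0$ | $N-1$ | $(0,\delta)$ | $(\delta z_i,\ \delta+\delta z_i)$ |

Put $g=|h|\delta/4$. By (2), $\pi^0$ is feasible under the null, and it has the largest reward. Under $\mathbb P_i$, we have $L(\pi^0)-L(\pi^i)=\epsilon'+g$, and $L(\pi^0)-L(\pi^j)=\epsilon'$ for $j\notin\{0,i\}$.

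When $s=1$, action $a$ is accepted with probability $\frac12-u+l$. This probability is constant within each family and at least $\frac12$.

### B.2 Indistinguishability

Let $Y$ count the rounds with $\pi_t\ne\pi^0$.

**Lemma 1.** *Suppose $\mathrm{Reg}\le R$ under $\mathbb P_0$. Suppose also that $\delta\le1/(40\sqrt R)$, or that we are in family III and $64R\delta^2\le\ln(m/T)$. Then $\mathbb P_i(Y\le64R)\ge\frac12$ for some $i\in[m]$.*

*Proof.* Call a round *informative* if $s=1$ and the learner does not play $a$. Let $I$ count these rounds. Each costs at least $\frac12$ in expected reward under the null, so $\mathbb E_0I\le2R$. A round with $\pi_t\neq\pi^0$ is informative with probability at least $\frac14$, so $\mathbb E_0Y\le8R$. By Markov's inequality, the event
$$E=\{I\le16R,\ Y\le64R\}$$
has $\mathbb P_0(E)\ge\frac34$.

On other rounds, feedback has the same conditional law throughout the family. On an informative round, the feedback is equivalent to $y_t$. Its likelihood ratio for $\mathbb P_i$ against $\mathbb P_0$ is $1+2u_i(z_t)o_t$, where $u_i$ is the function $u$ under $\mathbb P_i$, and $o_t=\pm1$ according as $y_t=a'$ or $a$. Under the null, $o_t$ is a fair sign.

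Let $M_{i,t}$ be the product of these factors up to time $t$, keeping only the first $\lfloor16R\rfloor$ informative rounds. It is a $\mathbb P_0$-martingale with mean $1$, and $M_{i,T}$ is the full likelihood ratio on $E$. Since $|u_i|=\delta$, dividing $M_{i,t}^2$ by $1+4\delta^2$ for each retained factor gives another martingale. Therefore
$$\mathbb E_0M_{i,t}^2\le e^{64R\delta^2}.$$

Let $\bar M_t=\frac1m\sum_iM_{i,t}$. If $\delta\le1/(40\sqrt R)$, convexity gives $\mathrm{Var}_0\,\bar M_T\le e^{0.04}-1\le\frac1{16}$.

In family III, $z_t$ is independent of the past and has independent symmetric coordinates. Hence
$$\mathbb E_0(\bar M_t-\bar M_{t-1})^2\le4\delta^2\,\mathbb E_0\Big(\frac1m\sum_iM_{i,t-1}z_{t,i}\Big)^2\le\frac{4\delta^2e^{64R\delta^2}}m .$$
If $64R\delta^2\le\ln(m/T)$, summing over $t$ gives $\mathrm{Var}_0\,\bar M_T\le4\delta^2\le\frac1{16}$.

In either case,
$$\frac1m\sum_i\mathbb P_i(E)=\mathbb E_0[\bar M_T\mathbb 1_E]\ge\frac34-\frac14=\frac12.\qquad∎$$

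Take $\epsilon'=0$ and $\epsilon\le g/8$. Under $\mathbb P_i$, every policy other than $\pi^i$ has loss $L^*+g$, so $\pi^*=\pi^i$. Since $64R\le T/2$, Lemma 1 gives an alternative on which
$$\mathrm{Vio}\ge g\cdot\frac T2\cdot\frac12-\epsilon T\ge\frac{|h|\delta T}{32}.\tag{3}$$

### B.3 Proof of Theorem 1

Choose a pair $a,a'$ attaining $\kappa(\bar\nu)$ and an action $b$ attaining $\rho(a,a')$. Order the pair so that $\Delta(a',b)-\Delta(a,b)=\rho(a,a')$. Then $h=-\kappa$.

Use family I with $\delta=1/(40\sqrt R)$. The null belongs to $\mathcal U_{\bar\nu}$, and the user in the alternative is exact. Part (a) is (3).

For (b), take $\epsilon'=\epsilon$. Under the alternative, the sum in the theorem equals $g(T-Y)-\epsilon Y$. When $Y\le64R$, this is at least
$$gT/2-64\epsilon R\ge\kappa\Big(\frac{T}{320\sqrt R}-8R\Big).\qquad∎$$

### B.4 Proof of Theorem 2

Choose a pair attaining $\omega(\nu)$ and an action $b$ attaining $\rho(a,a')$. Order the pair so that $\Delta(a,b)-\Delta(a',b)=\rho(a,a')$. Then $h\ge\omega$, and all instances belong to $\mathcal U_\nu$.

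For (a), use family III. The first condition of Lemma 1 holds if $d=1$, and the second holds if $d>1$. The user errs with probability $\delta/2$. For (b), use family II with $\delta=1/(40\sqrt R)$, where the null user is exact. Both claims follow from (3). ∎

## C Proofs from Section 3

We use the standard inequality for Hedge, which follows from $e^{-u}\le1-u+u^2$ for $u\ge-1$. Suppose Hedge runs on $M$ experts with rate $\alpha$, and all losses satisfy $\alpha f_t(i)\ge-1$. Then its distributions $\mu_t$ satisfy, for every expert $i$ and every initial segment of rounds,
$$\sum_t\big(f_t(\mu_t)-f_t(i)\big)\le\frac{\ln M}\alpha+\alpha\sum_t\sum_{i'}\mu_t(i')f_t(i')^2.\tag{4}$$
We write $\mathbb E_t$ for expectation given everything before round $t$.

### C.1 The estimators

**Lemma 2.** *For all actions $c,a,b$,*
$$0\le H(c,a,b)\le2\rho(c,y)+2\rho(a,y),\qquad H(c,c,b)\le2\rho(c,y),$$
$$0\le k(a,b)\le\rho(a,y)-\Delta(a,y).$$
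*Moreover,*
$$\sum_c\frac{p_t(c)}{F_t(c)+1/T}\le\Lambda.\tag{5}$$

*Proof.* By the definition of $\rho$, the first three terms of $H$ have a nonnegative sum, and the last term is at most $\Delta(a,y)+\rho(a,y)$. Thus
$$0\le H(c,a,b)\le\Delta(c,y)+\rho(c,a)+\rho(a,y).$$
Both bounds on $H$ follow because $\Delta\le\rho$ and $\rho$ is a pseudometric. The bound on $k$ follows from $\Delta(b,y)-\Delta(b,a)\le\rho(a,y)$.

For (5), list the actions in decreasing order of $\rho(\cdot,y_t)$. The total probability of the actions up to and including $c$ is at most $F_t(c)$. The sum is therefore at most $\int_0^1\frac{du}{u+1/T}=\Lambda$. ∎

Let $\mathcal G$ be the event that, for all policies and all $\theta\in\Theta$,
$$0\le\mathbb E\min\{H,4\theta\}-A^\theta\le8\theta\gamma,\qquad \big|B^\theta-\mathbb E\,\mathrm{clip}_\theta(\Delta(b,y)-\Delta(b,a))\big|\le2\theta\gamma .$$
If $\gamma=1$, this event always holds. Otherwise, Hoeffding's inequality and a union bound give failure probability at most $4N^3|\Theta|(NT)^{-4}\le1/T$.

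Until the end of the proof of Theorem 3, we condition on an outcome of the first $n$ rounds in $\mathcal G$ and consider only $t>n$.

**Lemma 3.** *On every instance in $\mathcal U_{\bar\nu}$, for all $\theta\in\Theta$ and $\pi\in\Pi$:*

1. $\mathbb E_t[g_t^\theta(\pi)-\hat k_t^\theta]\le L(\pi)-L(q_t^\theta)-\epsilon$.
2. $\mathbb E_tv_t^\theta\ge L(Q_t)-L(q_t^\theta)-\epsilon-8\theta\gamma-4\varphi(\theta)-8\Lambda/T$.
3. $|m_t^\theta(\pi)|\le4$ *and* $|\mathbb E_tm_t^\theta(\pi)-L(\pi)|\le2\theta\gamma+\varphi(\theta)$.
4. $g_t^\theta(\pi)\ge-7$ *and* $\mathbb E_t\sum_{\pi}Q_t(\pi)g_t^\theta(\pi)^2\le352\Lambda^2$.
5. $v_t^\theta\le20\Lambda$ *and* $\mathbb E_t(v_t^\theta)^2\le\sigma^2$.

*Proof.* Fix the environment's draw on round $t$ and average over $\pi_t$ and $Z_t$. The resulting mean of $W_t(c)$ is
$$\bar W_t(c)=\frac{\sum_{a:\,\rho(a,y_t)\ge\rho(c,y_t)}p_t(a)\,\xi_t(a)}{F_t(c)+1/T}\in[0,1].$$
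If $\Delta(a_t,y_t)>\bar\nu$, then $\xi_t(a_t)=1$. Hence $\mathbb E_t\hat k_t^\theta$ equals the mean of $k(a,b)$ under $\pi'\sim Q_t$ and $\pi''\sim q_t^\theta$. Identity (1) now gives
$$\begin{aligned}
&L(\pi)-L(q_t^\theta)-\epsilon-\mathbb E_t[g_t^\theta(\pi)-\hat k_t^\theta]\\
&\quad=\mathbb E_{\pi',\pi''}\Big[\big(\mathbb E\min\{H,4\theta\}-A^\theta\big)+\mathbb E_t\big[(1-\bar W_t(c\vee a))(H-4\theta)_+\big]\Big].
\end{aligned}$$
Both terms on the right are nonnegative, which proves claim 1.

For claim 2, average also over $\pi\sim Q_t$, so that $c$ and $a$ both have law $p_t$. The first term is at most $8\theta\gamma$. For the second, there are two cases.

- If $\rho(c\vee a,y_t)\le\tau$, Lemma 2 gives $(H-4\theta)_+\le4(\tau-\theta)_+$.
- Otherwise, every action counted in $F_t(c\vee a)$ would be rejected. Then
$$1-\bar W_t(c\vee a)=\frac{1/T}{F_t(c\vee a)+1/T}\le\frac{1/T}{F_t(c)+1/T}+\frac{1/T}{F_t(a)+1/T}.$$
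By (5) and $H\le4$, this case contributes at most $8\Lambda/T$.

For claim 3, the three terms of $m_t^\theta$ have magnitude at most $1$, $1$ and $2$. The table $B^\theta$ contributes bias at most $2\theta\gamma$. The remaining bias comes from rounds with $\xi_t(a_t)=0$. On those rounds $|e|\le\rho(a_t,y_t)\le\tau$, so $|e-\mathrm{clip}_\theta(e)|\le(\tau-\theta)_+$.

For claim 4, $A^\theta\ge-4$ gives the lower bound. Since $\chi_t\le2$, inequality (5) yields
$$\sum_cp_t(c)W_t(c)\le2\Lambda,\qquad \mathbb E_t\sum_cp_t(c)W_t(c)^2\le2\Lambda.$$
The second bound uses that the mean of $W_t(c)^2$ over $\pi_t,Z_t$ is at most $2F_t(c)/(F_t(c)+1/T)^2$. Using $W_t(c\vee a)\le W_t(c)+W_t(a)$ and $\Lambda\ge1$, we obtain
$$|g_t^\theta(\pi)|\le12\Lambda+4W_t(\pi(x_t)).$$
The second moment is therefore at most $288\Lambda^2+64\Lambda\le352\Lambda^2$.

For claim 5, the same estimate gives $|g_t^\theta(Q_t)|\le20\Lambda$. Also $\hat k_t^\theta\ge0$. By Lemma 2, $\hat k_t^\theta\le\kappa(\bar\nu)/\beta$ when $Z_t=1$, and $\hat k_t^\theta\le2$ otherwise. Thus
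$$\mathbb E_t(v_t^\theta)^2\le800\Lambda^2+8+2\kappa(\bar\nu)^2/\beta\le\sigma^2.\qquad∎$$

### C.2 The epochs

The next lemma uses only claims 1, 4 and 5 of Lemma 3. In particular, it holds however $q_t^\theta$ is chosen from the past.

**Lemma 4.** *For every $\theta\in\Theta$,*
$$\mathbb E\sum_{t>n}\big(J(\pi^*)-J(Q_t)\big)\le3G,\qquad \mathbb E\sum_{t>n}v_t^\theta\le14D(\log_2T+3).$$

*Proof.* Let $I_j$ be the set of rounds in epoch $j$. Put
$$P_j=\mathbb P(I_j\ne\emptyset),\qquad S_j=\sum_{t\in I_j}v_t,\qquad \mathcal R_j=\mathbb E\sum_{t\in I_j}\big(J(\pi^*)-J(Q_t)\big).$$
Whether $t\in I_j$ is known before round $t$, and $\mathbb E|I_j|\le TP_j$.

*The choice of scale.* We have $\ln(|\Theta|+1)\le2\Lambda$. By claim 5, inequality (4) applies to $w_t$. Let $X_j\ge0$ be its right-hand side for epoch $j$, with $X_j=0$ if the epoch is empty. Then
$$\mathbb EX_j\le3\Lambda\sigma\sqrt T\,P_j\le DP_j,\qquad S_j\ge-X_j,\qquad \sum_{t\in I_j}v_t^\theta\le S_j+X_j .$$
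The middle inequality is the comparison with off. If epoch $j+1$ starts, then $S_j\ge12D$. Therefore
$$\mathbb ES_j\ge12DP_{j+1}-DP_j.\tag{6}$$

*The choice of policy.* The estimator $\hat\ell_t(\pi)$ is nonnegative and has mean $1-J(\pi)$. Its second moment averaged over $Q_t$ is at most $2K$. By claim 4 and convexity, $\ell_t\ge-7\lambda_j$ and
$$\mathbb E_t\sum_\pi Q_t(\pi)\ell_t(\pi)^2\le4K+704\lambda_j^2\Lambda^2\le U_j^2.$$
Since $7\lambda_j\eta/U_j\le1$, inequality (4) applies and gives
$$\mathbb E\sum_{t\in I_j}\big(\ell_t(Q_t)-\ell_t(\pi^*)\big)\le2U_j\sqrt{T\ln N}\,P_j\le(G+\lambda_jD)P_j\le2\lambda_jDP_j .$$
On the other hand,
$$\ell_t(Q_t)-\ell_t(\pi^*)=\hat\ell_t(Q_t)-\hat\ell_t(\pi^*)+\lambda_jv_t-\lambda_j\sum_\theta w_t(\theta)\big(g_t^\theta(\pi^*)-\hat k_t^\theta\big).$$
The last sum has nonpositive conditional mean, by claim 1 and the feasibility of $\pi^*$. Hence
$$\mathcal R_j+\lambda_j\mathbb ES_j\le2\lambda_jDP_j .$$

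*Summing over epochs.* Substituting (6) and $\lambda_jD=2^jG$ gives
$$\mathcal R_j\le3G\big(2^jP_j-2\cdot2^{j+1}P_{j+1}\big).$$
Since $P_0=1$,
$$\sum_j\mathcal R_j\le3G\Big(1-\sum_{j\ge1}2^jP_j\Big).$$
This proves the first claim. The left side is at least $-T$, so $\sum_{j\ge1}2^jP_j\le1+T/(3G)\le T$. Consequently,
$$\sum_jP_j\le\sum_j\min\{1,T2^{-j}\}\le\log_2T+3 .$$
The stopping rule ensures $S_j\le12D+20\Lambda\le13D$. Thus $\mathbb E\sum_{t\in I_j}v_t^\theta\le14DP_j$, and summing proves the second claim. ∎

### C.3 Proof of Theorem 3

Fix $\theta\in\Theta$. Apply (4) to $q_t^\theta$ and use claim 3 of Lemma 3:
$$\mathbb E\sum_{t>n}\big(L(q_t^\theta)-L^*\big)\le8\sqrt{T\ln N}+T\big(4\theta\gamma+2\varphi(\theta)\big).$$
Combining this with claim 2 and Lemma 4 gives
$$\mathbb E\sum_{t>n}\big(L(Q_t)-L^*-\epsilon\big)\le T\big(12\theta\gamma+6\varphi(\theta)\big)+14D(\log_2T+3)+8\sqrt{T\ln N}+8\Lambda .$$

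We now remove the conditioning. Failure of $\mathcal G$ adds at most $1$ to each criterion. By (4), the first $n$ rounds add at most $2\sqrt{T\ln N}$ to the violation. Any $\theta\in[0,1]$ can be rounded up to an element of $\Theta$ that is at most $2\theta+1/T$, and $\varphi$ is nonincreasing. Substituting the value of $D$ proves the violation bound.

The expected number of audits is at most $2n$, and each forfeits at most one unit of reward. Lemma 4 therefore gives $\mathrm{Reg}\le2n+3G+1$. ∎

## D Proofs from Section 4

### D.1 Proof of Theorem 4

Here $k\equiv0$ and $\rho=\Delta$. Run steps 3 and 4 of ARC from the first round, with
$$n=\beta=0,\qquad Z_t\equiv0,\qquad \Theta=\{0\},\qquad \hat k_t\equiv0,\qquad \sigma=29\Lambda.$$
Use each candidate as its own reference:
$$g_t(\pi,\pi'')=W_t(c)H(c,c,b)-\Delta(c,b)-\epsilon,\qquad g_t(\pi)=g_t(\pi,q_t).$$
Choose $q_t$ by Hedge, without restarts, with rate $\eta/(20\Lambda)$ and losses $-g_t(Q_t,\pi'')$.

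By (1),
$$L(\pi)-L(\pi'')-\epsilon-\mathbb E_tg_t(\pi,\pi'')=\mathbb E_t\big[(1-\bar W_t(c))H(c,c,b)\big]\ge0.\tag{7}$$
This gives claim 1 of Lemma 3. The proofs of claims 4 and 5 apply with $A^\theta$ and $\hat k_t^\theta$ set to zero, and they also give $|g_t(Q_t,\pi'')|\le20\Lambda$. Lemma 4 therefore holds, and $\mathrm{Reg}\le3G$.

Let $\bar\pi$ minimize $L$. By (4),
$$\sum_tg_t(Q_t,\bar\pi)\le\sum_tg_t(Q_t,q_t)+40\Lambda\sqrt{T\ln N}.$$
The sum on the right is $\sum_tv_t^0$, whose expectation is bounded by Lemma 4.

Finally, use $H(c,c,b)\le2\rho(c,y)$ and split according to whether $\rho(c,y_t)\le\tau$, as in claim 2. Averaged over $\pi\sim Q_t$, the error in (7) is at most $2\mathbb E\tau+2\Lambda/T$. Hence
$$\mathrm{Vio}\le2T\,\mathbb E\tau+2\Lambda+40\Lambda\sqrt{T\ln N}+14D(\log_2T+3).\qquad∎$$

### D.2 Proof of Theorem 5

The policies are the two constant actions $a$ and $b$. Let $q=(\nu+\epsilon)/(1+\nu)$, so that $1-q=\frac{1-\epsilon}{1+\nu}\ge\frac14$.

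- The first context has probability $q$. In it, $\Delta(a,b)=1$, the label is $b$, the user is exact, and all rewards are $0$.
- In the second context, $\Delta(a,b)=\nu$ and both actions are accepted. The rewards are $r(a)=1$ and $r(b)=0$.

Consider two instances, in which the label in the second context is always $a$ or always $b$. Both belong to $\mathcal U_\nu$. Without audits they produce identical feedback, so the expected number $\bar Y$ of rounds on which $b$ is chosen is the same in both.

In the first instance, $L(a)-L(b)=q-(1-q)\nu=\epsilon$. Thus $\pi^*=a$ and $(1-q)\bar Y\le R$.

In the second, $L(a)-L(b)=\epsilon+2\nu(1-q)$. Therefore
$$\mathrm{Vio}=2\nu(1-q)(T-\bar Y)-\epsilon\bar Y\ge2\nu(1-q)T-2\nu R-\frac{\epsilon R}{1-q}\ge\frac{1-\epsilon}{1+\nu}\,2\nu T-4R.\qquad∎$$
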